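\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\DN}{\mathcal{DN}}
\newcommand{\eps}{\varepsilon}

\title{On Linear Spaces of Standard Quadratic Programs with Exact Doubly Nonnegative Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly nonnegative relaxation gives a tractable lower bound on the minimum of a quadratic form in $n$ variables over the unit simplex. For $n\le 4$, the bound is exact on the whole space of quadratic forms. We ask how large a linear space of forms with an exact bound can be in higher dimensions. We prove that, for all sufficiently large $n$, the largest dimension is $\lfloor n^2/4\rfloor+n$ and the extremal space is unique up to a permutation of the variables. It consists of the sums of a linear function and a bilinear function in two halves of the variables. Every exact space whose dimension is within a small multiple of $n$ of the maximum is bipartite in the same sense. Consequently, the relaxation describes the joint convex hull of at most $\lfloor n^2/4\rfloor+n-1$ independent quadratic functions on the simplex, and this bound is attained. We also bound the dimension of spaces on which the relaxation has a given approximation ratio. That bound is asymptotically sharp at every Tur\'an density.
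\end{abstract}

\section{Introduction}\label{intro}

Let $\cS^n$ be the space of real symmetric matrices of order $n$, let $e\in\R^n$ be the all-ones vector, and let $\Delta_n=\{x\in\R^n: e^Tx=1,\ x\ge0\}$. Each $Q\in\cS^n$ defines a standard quadratic program
\[
\textrm{(StQP)}\quad \nu(Q)=\min\{x^TQx: x\in\Delta_n\}.
\]
This problem is NP-hard, as it encodes the maximum clique problem~\cite{MS}. Its doubly nonnegative relaxation is
\[
\textrm{(DN)}\quad \ell(Q)=\min\{\langle Q,X\rangle:\langle E,X\rangle=1,\ X\in\DN^n\},
\]
where $E=ee^T$ and $\DN^n$ is the cone of positive semidefinite matrices with nonnegative entries. G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} studied the set of exact instances
\[
\cQ^n=\{Q\in\cS^n:\ell(Q)=\nu(Q)\},
\]
which equals $\cS^n$ if and only if $n\le4$~\cite{Dia,HN}.

In this paper, we study the linear subspaces of $\cS^n$ contained in $\cQ^n$, which we call \emph{exact subspaces}. An exact subspace is a model whose objective is built from a fixed list of terms and which the relaxation solves for every choice of coefficients. Dually, it corresponds to a list of quadratic functions whose joint convex hull over $\Delta_n$ is described by the relaxation. We determine how long such a list can be and what the longest lists are.

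We obtain the following results.
\begin{enumerate}
\item For all sufficiently large $n$, the largest dimension of an exact subspace is $\lfloor n^2/4\rfloor+n$. The extremal subspaces are precisely the spaces of objective functions $c^Tx+x_{V_1}^TCx_{V_2}$, where $V_1,V_2$ is a fixed balanced partition of the variables (see Section~\ref{large}).
\item There is a constant $\eps_0>0$ such that, for large $n$, every exact subspace of dimension at least $n^2/4+(1-\eps_0)n$ consists of functions of this form for a single, possibly unbalanced, partition (see Section~\ref{large}).
\item A subspace on whose zero-diagonal members the relaxation is accurate within a factor $\rho$ has dimension at most $(\rho/4+o(1))n^2$. This is sharp for $\rho=2(1-1/k)$, $k=2,3,\ldots$ (see Section~\ref{ratio}).
\item We deduce sharp bounds for affine families of instances and for convex hull descriptions (see Section~\ref{conseq}).
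\end{enumerate}

After a discussion of earlier work and notation, Section~\ref{prelim} collects the tools that we need. Section~\ref{families} exhibits three families of exact subspaces. The asymptotic bound is proved in Section~\ref{ratio} and refined to an exact one in Section~\ref{large}. Section~\ref{conseq} gives two consequences, and Section~\ref{conc} lists open questions.

\subsection{Literature Review}

Problem (DN) arises from the completely positive formulation of (StQP) due to Bomze et al.~\cite{BDKRQT}. The work closest to ours is that of G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY}. They showed that $\cQ^n$ contains all convex and all concave instances, and hence many lines through the origin. Using the characterization of SPN completable graphs in~\cite{SBDK}, they also gave a sufficient condition for exactness in terms of the convexity graph of Scozzari and Tardella~\cite{ST}. That condition, \cite[Proposition~5.1]{GY}, covers every instance with a bipartite convexity graph. Thus the exactness of our extremal subspace follows from their work. It is also closely related to the theorem of Berman and Grone~\cite{BG} on bipartite doubly nonnegative matrices. Our contribution is the converse: no subspace is larger, and no other subspace is as large.

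More recently, Blekherman, Dey, Dunbar, and Kocuk~\cite{BDDK} proved that the relaxation is exact for separable objective functions, which form an exact subspace of dimension $2n$. Chen~\cite{Chen} proved that a random Gaussian instance belongs to $\cQ^n$ with probability $1-O((\ln n)^2/n^3)$. In particular, a typical element of a subspace need not reveal that the subspace is inexact. Shaked-Monderer~\cite{SM} studied the sparsity patterns for which every copositive matrix is SPN, and Anstreicher and Burer~\cite{AB} used doubly nonnegative matrices to describe convex hulls of quadratic functions in low dimensions. We are not aware of an earlier nontrivial upper bound on the dimension of an arbitrary exact subspace.

Our question is analogous to those answered by Gerstenhaber~\cite{Ger} for nilpotent matrices and by Flanders~\cite{Fla} for matrices of bounded rank. Tur\'an problems for spaces of alternating matrices were considered by Qiao~\cite{Qiao}. We do not use these results. Our proof follows the outline of the stability method of Erd\H{o}s and Simonovits~\cite{Sim}: first an asymptotic bound, then an approximate structure, and finally the exact structure. An arbitrary subspace is not described by a graph, and we use its leverage scores as fractional edges instead.

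\subsection{Notation}

The elements of $[n]=\{1,\ldots,n\}$ are called vertices, and its two-element subsets are called pairs. We write $ij$ for $\{i,j\}$, and $Q_f=Q_{ij}$ if $f=ij$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\|Q\|_\infty$ is the largest absolute value of an entry of $Q$. Inequalities between matrices are entrywise.

A symmetric matrix with zero diagonal is \emph{hollow}, and $\cH^n$ is the space of these matrices. For $f=ij$, let $U^f=e_ie_j^T+e_je_i^T$, where $e_i$ is the $i$th unit vector. We give $\cH^n$ the Euclidean structure in which the matrices $U^f$ are orthonormal, so that $\|A\|^2=\sum_{i<j}A_{ij}^2$. The \emph{support} of $A\in\cH^n$ is the set of pairs $f$ with $A_f\ne0$.

\section{Preliminaries}\label{prelim}

In this section, we recall some facts about the relaxation and about graphs, and we prove two elementary lemmas on hollow matrices.

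\subsection{Basic Properties of the Relaxation}

Let $\COP^n=\{Q\in\cS^n:\nu(Q)\ge0\}$ be the cone of copositive matrices. Let $\SPN^n$ be the cone of sums of a positive semidefinite and a nonnegative symmetric matrix. By conic duality (see, e.g.,~\cite[Section~2.2]{GY}),
\begin{equation}\label{dual}
\ell(Q)=\max\{\sigma: Q-\sigma E\in\SPN^n\}\le\nu(Q).
\end{equation}
Hence
\begin{equation}\label{copspn}
\cQ^n\cap\COP^n\subseteq\SPN^n.
\end{equation}
In an SPN decomposition, the diagonal of the nonnegative summand can be moved to the semidefinite one. Therefore, for each $M\in\SPN^n$, there are vectors $z_1,\ldots,z_n$ with
\begin{equation}\label{gram}
\|z_i\|^2=M_{ii},\qquad z_i^Tz_j\le M_{ij},\qquad i,j\in[n].
\end{equation}
Both $\nu(Q)$ and $\ell(Q)$ are minima of weighted averages of the entries of $Q$, so
\begin{equation}\label{lip}
|\nu(Q)-\nu(Q')|\le\|Q-Q'\|_\infty,\qquad |\ell(Q)-\ell(Q')|\le\|Q-Q'\|_\infty.
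\end{equation}
In particular, $\cQ^n$ is closed. It is also invariant under positive scaling and under adding multiples of $E$.

\subsection{Convexity Graphs and Separated Families}

The \emph{curvature} of $Q$ along the pair $ij$ is
\[
\delta_{ij}(Q)=Q_{ii}+Q_{jj}-2Q_{ij}.
\]
The pairs with positive curvature are the edges of the \emph{convexity graph} of $Q$.

\begin{theorem}[Scozzari and Tardella~\cite{ST}; see {\cite[Theorem~5.1]{GY}}]\label{clique}
Every instance of (StQP) has an optimal solution whose positive coordinates form a clique of its convexity graph.
\end{theorem}

We call a family of hollow matrices \emph{separated} if their supports are pairwise disjoint and every triangle in the union of the supports lies in one of them.

\begin{lemma}\label{sep}
If $A^1,\ldots,A^q\in\cH^n$ are separated and have norm at most $1$, then $\nu(-A^1-\cdots-A^q)\ge-1/2$.
\end{lemma}
\begin{proof}
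Let $A=\sum_s A^s$. By Theorem~\ref{clique}, the instance $-A$ has an optimal solution $x$ whose positive coordinates form a clique in the union of the supports. Any two intersecting pairs of this clique lie in a triangle, and hence in the same support. Thus all its pairs lie in one support, and $x^TAx=x^TA^sx$ for some $s$. Put $\sigma=\sum_ix_i^2$. Since $x_ix_j\le\sigma/2$ for $i\ne j$ and $\sum_{i<j}x_ix_j=(1-\sigma)/2$, the Cauchy--Schwarz inequality gives
\[
x^TA^sx\le2\Big(\sum_{i<j}x_i^2x_j^2\Big)^{1/2}\le\sqrt{\sigma(1-\sigma)}\le\frac12.\qedhere
\]
\end{proof}

\subsection{Leverage Scores}

Let $\cV$ be a subspace of $\cH^n$, with orthogonal projector $\Pi$. The \emph{leverage score} of a pair $f$ is
\[
\lambda_f=\lambda_f(\cV)=\|\Pi U^f\|^2=(\Pi U^f)_f\in[0,1].
\]
Taking the trace of $\Pi$ and using Pythagoras' theorem, we have
\begin{equation}\label{lev}
\sum_f\lambda_f=\dim\cV,\qquad \|U^f-\Pi U^f\|_\infty\le\sqrt{1-\lambda_f}.
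\end{equation}
If $\cV'$ is a subspace of codimension $r$ in $\cV$, then the \emph{losses} $\lambda_f(\cV)-\lambda_f(\cV')$ are nonnegative and sum to $r$.

Given $\theta\in(0,1)$, define $Y^f=\Pi U^f/\sqrt{\lambda_f}$ if $\lambda_f\ge\theta^2$, and $Y^f=0$ otherwise. Obtain $\widehat Y^f$ from $Y^f$ by setting all entries of absolute value less than $\theta$ to zero. Then
\begin{equation}\label{trunc}
Y^f\in\cV,\qquad\|\widehat Y^f\|\le1,\qquad\|Y^f-\widehat Y^f\|_\infty\le\theta.
\end{equation}
Let $P_f$ be the support of $\widehat Y^f$, and let $V(P_f)$ be the set of vertices of its pairs. We say that $f$ \emph{covers} $g$ if some pair in $P_g$ is contained in $V(P_f)$.

\begin{lemma}\label{sparse}
The following statements hold.
\begin{enumerate}
\item[(i)] We have $|P_f|\le\theta^{-2}$, and each pair lies in $P_f$ for at most $\theta^{-4}$ pairs $f$.
\item[(ii)] Each pair covers at most $2\theta^{-8}$ pairs.
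\item[(iii)] If neither of $f,g$ covers the other, then $\widehat Y^f,\widehat Y^g$ are separated.
\item[(iv)] If $\lambda_f\ge\theta^2$, then $\widehat Y^f_f=\sqrt{\lambda_f}$. Otherwise, $f$ lies in none of the sets $P_g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $|P_f|$ follows from $\|Y^f\|\le1$. If $h\in P_f$, then $|(\Pi U^h)_f|=|(\Pi U^f)_h|\ge\theta^2$. Since $\|\Pi U^h\|\le1$, this proves (i). The set $V(P_f)$ contains at most $2\theta^{-4}$ pairs, so (ii) follows from (i). If $P_f$ and $P_g$ share a pair, or if a triangle has two sides in $P_f$ and the third in $P_g$, then $f$ covers $g$. This gives (iii). Finally, (iv) follows from the definition of $Y^f$ and from $|Y^g_f|\le\|Y^g\|\,\|\Pi U^f\|\le\sqrt{\lambda_f}$.
\end{proof}

\subsection{Two Results on Graphs}

The first result is a consequence of~\cite[Theorem~2.1]{Alon}.

\begin{theorem}[Alon, 1994]\label{alon}
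For every $\gamma>0$, there is a triangle-free regular graph, of some degree $d\ge1$, whose adjacency matrix has no eigenvalue below $-\gamma d$.
\end{theorem}

The second is the stability theorem~\cite{Sim} for the $5$-cycle.

\begin{theorem}[Erd\H{o}s and Simonovits]\label{stab}
Consider a sequence of graphs on $n\to\infty$ vertices, with at least $n^2/4-o(n^2)$ edges and no $5$-cycle as a subgraph. Each of them differs in $o(n^2)$ pairs from a complete bipartite graph with classes of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
\end{theorem}

\section{Three Families of Exact Subspaces}\label{families}

In this section, we describe the extremal subspaces, together with two other families that any upper bound must accommodate.

For a partition $[n]=V_1\cup V_2$, define
\[
\cB(V_1,V_2)=\{Q\in\cS^n:\delta_f(Q)=0\ \text{ whenever }f\subseteq V_1\text{ or }f\subseteq V_2\}.
\]
The diagonal entries and the entries between $V_1$ and $V_2$ are free and determine the others. Hence
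\begin{equation}\label{dimB}
\dim\cB(V_1,V_2)=|V_1||V_2|+n\le\lfloor n^2/4\rfloor+n,
\end{equation}
with equality if and only if the partition is \emph{balanced}, i.e., the two sizes differ by at most one. On $\Delta_n$, the corresponding objective functions are the functions $c^Tx+x_{V_1}^TCx_{V_2}$, with $c$ and $C$ arbitrary. The next proposition is a special case of~\cite[Proposition~5.1]{GY}. We give a short direct proof.

\begin{proposition}\label{bip}
If $Q$ has a bipartite convexity graph, then $Q\in\cQ^n$. In particular, $\cB(V_1,V_2)$ is an exact subspace.
\end{proposition}
\begin{proof}
Let $V_1,V_2$ be a bipartition, and let $M=Q-\nu(Q)E\in\COP^n$. Put $y_i=\sqrt{M_{ii}}$ on $V_1$ and $y_i=-\sqrt{M_{ii}}$ on $V_2$. Within a class, $M_{ij}\ge(M_{ii}+M_{jj})/2\ge y_iy_j$. Between the classes, copositivity gives $M_{ij}\ge-\sqrt{M_{ii}M_{jj}}=y_iy_j$. Thus $M\ge yy^T$, and \eqref{dual} applies.
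\end{proof}

For supports with more than two classes, we have the following bound.

\begin{lemma}\label{kpart}
Let $A\in\cH^n$ have a $k$-partite support, and let $\alpha\ge0$ be its largest entry. Then $\ell(-A)\ge-(1-1/k)\alpha$.
\end{lemma}
\begin{proof}
Let $B_{ij}=1$ if $i$ and $j$ are in the same class, and $B_{ij}=0$ otherwise. The matrix $B-E/k$ is positive semidefinite by the Cauchy--Schwarz inequality, and $-A+(1-1/k)\alpha E\ge\alpha(B-E/k)$.
\end{proof}

\begin{example}\label{latin}
Let $n=3m$. A Latin square decomposes the edges of the complete tripartite graph $K_{m,m,m}$ into $m^2$ triangles. Consider the hollow matrices $A$ that are supported on this graph and are constant on each of these triangles. If $\alpha$ is the largest entry of $A$, then $\nu(-A)\le-2\alpha/3$. Indeed, take the uniform vector on a heaviest triangle, or a unit vector if $\alpha=0$. By Lemma~\ref{kpart}, these matrices form an exact subspace of dimension $n^2/9$. Some of them have convexity graph $K_{m,m,m}$, so an exact subspace of quadratic dimension can be far from bipartite.
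\end{example}

\begin{example}\label{plusone}
Let $n\ge4$, let $V_1,V_2$ be a balanced partition, and split $V_1$ into nonempty sets $S_1,S_2$. Consider the hollow matrices $A$ that are arbitrary between $V_1$ and $V_2$, equal to a common value $\alpha$ between $S_1$ and $S_2$, and zero elsewhere. They form a subspace of $\cH^n$ of dimension $\lfloor n^2/4\rfloor+1$. We claim that it is exact.

If $\alpha\le0$, then $-A\in\cQ^n$ by Proposition~\ref{bip}. Otherwise, scale $A$ so that $\nu(-A)=-1$. Then $M=E-A$ is copositive and $\alpha\le2$. Choose unit vectors $y_1,y_2$ with $y_1^Ty_2=1-\alpha$. Given $k\in V_2$, let $b_s=\min_{i\in S_s}M_{ik}$. Copositivity of a principal submatrix of order three gives $b^Tt+\|t_1y_1+t_2y_2\|\ge0$ for all $t\in\Delta_2$. By the minimax theorem, there is a vector $z_k$ with $\|z_k\|\le1$ and $z_k^Ty_s\le b_s$ for $s=1,2$. Put $z_i=y_s$ for $i\in S_s$. The Gram matrix of $z_1,\ldots,z_n$ is entrywise at most $M$, so $\ell(-A)=-1$.
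\end{example}

By Example~\ref{plusone}, the sharp upper bound cannot be obtained by bounding the hollow part of a subspace and adding $n$. The next section shows that this approach does give the correct leading term.

\section{Subspaces with a Bounded Approximation Ratio}\label{ratio}

In this section, we find an instance with a large gap in every subspace of large dimension. We do so by placing the matrices $Y^f$ along a random copy of a fixed triangle-free graph.

\begin{proposition}\label{embed}
Let $\gamma\in(0,1)$, and let $n$ be sufficiently large in terms of $\gamma$. Every subspace $\cV\subseteq\cH^n$ contains a matrix $Q$ with
\[
\nu(Q)\ge-\frac12-\gamma,\qquad\ell(Q)\le-\mu+4\gamma,\qquad\text{where }\ \mu=\binom n2^{-1}\sum_f\sqrt{\lambda_f(\cV)}.
\]
\end{proposition}
\begin{proof}
Let $F$ be a graph given by Theorem~\ref{alon}, with degree $d$ and $q$ edges, and put $\theta=\gamma/q$. Let $\phi$ be a uniformly random injection of the vertices of $F$ into $[n]$. All implied constants below depend only on $\gamma$.

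We first show that the matrices $\widehat Y^{\phi(a)}$, indexed by the edges $a$ of $F$, are separated with probability $1-O(1/n)$. By Lemma~\ref{sparse}(iii), it suffices to bound the probabilities of two kinds of events.

First, let $a,b$ be distinct edges, and consider the event that $\phi(a)$ covers $\phi(b)$. Condition on the values of $\phi$ on $a$. By Lemma~\ref{sparse}(ii), the event leaves $O(1)$ possibilities for $\phi(b)$. Since $b$ has a vertex outside $a$, its probability is $O(1/n)$.

Second, let $a,b,c$ be distinct edges, and consider the event that the three sides of some triangle lie in $P_{\phi(a)}$, $P_{\phi(b)}$, and $P_{\phi(c)}$, respectively. Again condition on the values of $\phi$ on $a$. By Lemma~\ref{sparse}(i), there are $O(n)$ triangles with a side in $P_{\phi(a)}$, and each leaves $O(1)$ possibilities for the values of $\phi$ on $b\cup c$. Since $F$ is triangle-free, $b\cup c$ has at least two vertices outside $a$. The probability is therefore $O(n/n^2)=O(1/n)$.

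The average of $\sqrt{\lambda_{\phi(a)}}$ over the edges $a$ lies in $[0,1]$ and has expectation $\mu$. For large $n$, we can thus fix $\phi$ so that the family is separated and this average is at least $\mu-\gamma$. Let $\widehat A=\sum_a\widehat Y^{\phi(a)}$. Lemma~\ref{sep} gives $\nu(-\widehat A)\ge-1/2$. Lemma~\ref{sparse}(iv) and the disjointness of the supports give $\widehat A_{\phi(a)}\ge\sqrt{\lambda_{\phi(a)}}-\theta$ for each $a$.

Let $A_F$ be the adjacency matrix of $F$. Place the matrix
\[
\frac{A_F+\gamma dI}{2q(1+\gamma)}
\]
on the image of $\phi$ and extend it by zeros. The result is feasible for (DN), so
\[
\ell(-\widehat A)\le-\frac{1}{q(1+\gamma)}\sum_a\widehat A_{\phi(a)}\le-\frac{\mu-2\gamma}{1+\gamma}\le-\mu+3\gamma.
\]
Finally, $Q=-\sum_aY^{\phi(a)}$ belongs to $\cV$, and $\|Q+\widehat A\|_\infty\le q\theta=\gamma$. The assertion follows from \eqref{lip}.
\end{proof}

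For a hollow matrix $Q$, we have $\ell(Q)\le\nu(Q)\le0$. We say that a subspace $\cW\subseteq\cS^n$ \emph{has ratio} $\rho\ge1$ if $\ell(Q)\ge\rho\,\nu(Q)$ for all $Q\in\cW\cap\cH^n$. Exact subspaces have ratio $1$.

\begin{theorem}\label{turan}
Fix $\rho\ge1$. If $\cW\subseteq\cS^n$ has ratio $\rho$, then
\begin{equation}\label{sqrtsum}
\dim\cW-n\le\sum_f\sqrt{\lambda_f(\cW\cap\cH^n)}\le\Big(\frac\rho4+o(1)\Big)n^2,
\end{equation}
where the error term does not depend on $\cW$. If $\rho=2(1-1/k)$ for an integer $k\ge2$, then there are subspaces with ratio $\rho$ and dimension $(\rho/4-o(1))n^2$.
\end{theorem}
\begin{proof}
Let $\cV=\cW\cap\cH^n$. The first inequality follows from $\dim\cV\ge\dim\cW-n$, \eqref{lev}, and $\lambda_f\le\sqrt{\lambda_f}$. For each $\gamma$ and all large $n$, Proposition~\ref{embed} gives $\mu-4\gamma\le\rho(1/2+\gamma)$. This proves the second inequality.

For sharpness, take all hollow matrices supported on a balanced complete $k$-partite graph. If $A$ is such a matrix, with largest entry $\alpha$, then $\nu(-A)\le-\alpha/2$. Lemma~\ref{kpart} therefore gives $\ell(-A)\ge2(1-1/k)\nu(-A)$.
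\end{proof}

\section{Exact Subspaces of Large Dimension}\label{large}

In this section, we prove our main result. We fix the constants
\[
\eta=\frac1{40},\qquad\eps=\frac{\eta^2}{1000}.
\]

\subsection{An Obstruction on Five Vertices}

The estimates of Section~\ref{ratio} cannot distinguish a small entry from a zero entry, whereas a dimension count must do so. The next lemma detects arbitrarily small curvatures.

\begin{lemma}\label{path}
Let $\cW$ be an exact subspace, and let $i,k,m,k',j$ be distinct vertices. Suppose that, for each $f\in\{ik,km,mk',k'j\}$, there is a hollow matrix $A^f\in\cW$ that satisfies $\|A^f-U^f\|_\infty\le\eta$ and vanishes on the pairs $im,mj,kk',ij$. Then no $B\in\cW$ with all entries in $[1/2,2]$ satisfies
\begin{equation}\label{forbid}
B_{uv}^2\ge B_{uu}B_{vv}\quad\text{for }uv\in\{im,mj,kk'\},\qquad B_{ij}^2<B_{ii}B_{jj}.
\end{equation}
\end{lemma}
\begin{proof}
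Suppose that such a matrix $B$ exists. We choose four coefficients $c_f$ so that $M=B-\sum_fc_fA^f$ satisfies $M_{uv}=-\sqrt{B_{uu}B_{vv}}$ on the four edges $uv$ of the path $i,k,m,k',j$. This is a linear system whose right-hand sides lie in $[1,4]$ and whose matrix differs from the identity by at most $\eta$ in each entry. It has a solution with $|c_f|\le4/(1-4\eta)<5$.

Outside the path, the entries of $M$ differ from those of $B$ by at most $20\eta=1/2$, so they are nonnegative. On the diagonal and on $im,mj,kk',ij$, the two matrices agree. Let $K$ be the principal submatrix of $M$ on $i,k,m,k',j$, in this order, scaled symmetrically to have unit diagonal. Then $K_{15}<1$, the entries next to the diagonal equal $-1$, and
\[
K\ge\begin{bmatrix}1&-1&1&0&0\\-1&1&-1&1&0\\1&-1&1&-1&1\\0&1&-1&1&-1\\0&0&1&-1&1\end{bmatrix}=\frac12\,(H+yy^T).
\]
Here $y=(1,-1,1,-1,1)^T$, and $H$ is the Horn matrix, with entries $-1$ on the pairs $12,23,34,45,51$ and $1$ elsewhere. Since $H$ is copositive~\cite{HN}, so is $K$, and hence so is $M$.

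As $M\in\cW$, the inclusion \eqref{copspn} gives $M\in\SPN^n$, and therefore $K\in\SPN^5$. The unit vectors provided by \eqref{gram} satisfy $z_1=-z_2=z_3=-z_4=z_5$. Thus $1=z_1^Tz_5\le K_{15}$, a contradiction.
\end{proof}

Given a subspace $\cW$ and a set $S\subseteq[n]$, let $r(S)$ be the dimension of the span of the linear functionals $\delta_f|_\cW$, where $f$ ranges over the pairs in $S$. We say that a pair $kk'$ disjoint from $S$ \emph{tests} $S$ if the following holds. For all $u\in S$ and $w\in\{k,k'\}$, some hollow $A\in\cW$ with $\|A-U^{uw}\|_\infty\le\eta$ vanishes on $kk'$ and on all pairs in $S$.

\begin{lemma}\label{test}
Let $\cW$ be an exact subspace containing $E$. If some pair tests $S$, then $r(S)\le2$.
\end{lemma}
\begin{proof}
Let $kk'$ test $S$, and let $Q\in\cW$ satisfy $\delta_{kk'}(Q)=0$. We claim that, for distinct $i,m,j\in S$,
\[
\delta_{im}(Q)\le0\ \text{ and }\ \delta_{mj}(Q)\le0\quad\Longrightarrow\quad\delta_{ij}(Q)\le0.
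\]
Indeed, let $B=E+tQ$ with $t>0$ small. The first three inequalities in \eqref{forbid} follow from the inequality of arithmetic and geometric means. Since $B_{ii}B_{jj}-B_{ij}^2=t\,\delta_{ij}(Q)+O(t^2)$, Lemma~\ref{path} proves the claim.

Thus the graph on $S$ formed by the pairs with $\delta_f(Q)\le0$ is a disjoint union of cliques. Applying this to $-Q$, we obtain the same for the pairs with $\delta_f(Q)\ge0$. Every pair in $S$ belongs to one of these two graphs, so one of them is connected, and hence complete. It follows that the numbers $\delta_f(Q)$, $f\subseteq S$, are all nonpositive or all nonnegative. Consequently, they all vanish on the subspace of $\cW$ defined by the two equations $\delta_{kk'}(Q)=0$ and $\sum_{f\subseteq S}\delta_f(Q)=0$.
\end{proof}

\subsection{An Approximate Bipartition}

In this subsection and the next, we consider a sequence of exact subspaces $\cW\subseteq\cS^n$, with $n\to\infty$, such that
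\begin{equation}\label{setting}
E\in\cW,\qquad\dim\cW\ge\frac{n^2}4+\Big(1-\frac\eps2\Big)n.
\end{equation}
Asymptotic notation refers to this sequence, and all assertions are made for its members with $n$ sufficiently large. We write $\cV=\cW\cap\cH^n$ and $\lambda_f=\lambda_f(\cV)$, so that
\begin{equation}\label{dimV}
\sum_f\lambda_f=\dim\cV\ge\frac{n^2}4-\frac{\eps n}2.
\end{equation}
Let $G$ be the graph formed by the pairs with $\lambda_f\ge1-\eta^2/2$.

\begin{lemma}\label{approx}
There is a partition $[n]=V_1\cup V_2\cup T$ with the following properties.
\begin{enumerate}
\item[(i)] We have $|T|=o(n)$ and $|V_1|,|V_2|\ge2n/5$.
\item[(ii)] Each vertex of $V_1$ is adjacent in $G$ to all but at most $n/100$ vertices of $V_2$, and vice versa.
\item[(iii)] Each $v\in T$ satisfies $\sum_{u\ne v}\lambda_{vu}<(1/2-\eps)n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: a first partition.} By \eqref{sqrtsum} with $\rho=1$ and \eqref{dimV},
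\[
\sum_f\lambda_f(1-\lambda_f)\le2\sum_f\big(\sqrt{\lambda_f}-\lambda_f\big)=o(n^2).
\]
Choose positive numbers $\omega=o(1)$ such that the left-hand side is at most $\omega^2n^2$. Let $G_0$ be the graph formed by the pairs with $\lambda_f\ge1-\omega$. The other pairs contribute at most $\omega n^2$ to \eqref{dimV}, so $G_0$ has at least $n^2/4-o(n^2)$ edges.

Let $A\in\cH^n$ be the adjacency matrix of a $5$-cycle. Then $\nu(-A)\ge-1/2$ by Lemma~\ref{sep}. The matrix $(3A+5I)/55$, restricted to the five vertices and extended by zeros, is feasible for (DN) and gives $\ell(-A)\le-6/11$. If the cycle were contained in $G_0$, then \eqref{lev} would place $-A$ within entrywise distance $5\sqrt\omega$ of $\cV\subseteq\cQ^n$. For large $n$, this contradicts \eqref{lip}. Hence Theorem~\ref{stab} applies to $G_0$. It gives a balanced partition $[n]=W_1\cup W_2$ such that all but $o(n^2)$ pairs between $W_1$ and $W_2$ belong to $G_0$.

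\emph{Step 2: an inequality at every vertex.} Set $\lambda_{vv}=0$, and let $\beta_s(v)$ be the average of $\lambda_{vu}$ over $u\in W_s$. We show that, uniformly in $v\in[n]$,
\begin{equation}\label{beta}
\beta_1(v)+\beta_2(v)+2\beta_1(v)\beta_2(v)\le1+o(1).
\end{equation}
Call a vertex \emph{typical} if it is adjacent in $G_0$ to all but at most $n/10$ vertices of the other class. All but $o(n)$ vertices are typical. Fix $\theta\in(0,1)$ and a vertex $v$. Consider typical vertices $u_1\in W_1$ and $u_2\in W_2$, different from $v$, such that neither of $vu_1,vu_2$ covers the other. By Lemma~\ref{sparse}(ii), these conditions exclude only $o(n^2)$ choices of $(u_1,u_2)$, uniformly in $v$.

The set $\{v,u_1,u_2\}\cup V(P_{vu_1})\cup V(P_{vu_2})$ has bounded size. Outside it, choose a typical $G_0$-neighbor $w_2\in W_2$ of $u_1$, and then a common $G_0$-neighbor $w_1\in W_1$ of $w_2$ and $u_2$. Define
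\[
\widehat A=\widehat Y^{vu_1}+\widehat Y^{vu_2}+U^{u_1w_2}+U^{w_2w_1}+U^{w_1u_2}.
\]
The vertices $w_1,w_2$ lie in no triangle of the union of the five supports. Together with Lemma~\ref{sparse}(iii), this shows that the summands are separated, so $\nu(-\widehat A)\ge-1/2$. By \eqref{lev} and \eqref{trunc}, $\widehat A$ is within entrywise distance $2\theta+3\sqrt\omega\le3\theta$ of $\cV$. Exactness and \eqref{lip} give $\ell(-\widehat A)\ge-1/2-6\theta$, that is,
\[
(1+12\theta)E-2\widehat A\in\SPN^n.
\]
Take the vectors in \eqref{gram} for this matrix. On each of the three edges $uw$ of the path $u_1,w_2,w_1,u_2$, we have $\|z_u+z_w\|^2\le48\theta$. Their alternating sum gives $\|z_{u_1}+z_{u_2}\|\le21\sqrt\theta$. Using Lemma~\ref{sparse}(iv) and $\|z_v\|^2\le13$, we obtain
\begin{align*}
\sqrt{\lambda_{vu_1}}+\sqrt{\lambda_{vu_2}}
&\le\widehat A_{vu_1}+\widehat A_{vu_2}+2\theta\\
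&\le1+14\theta-\tfrac12z_v^T(z_{u_1}+z_{u_2})\le1+52\sqrt\theta.
\end{align*}
Square this inequality, use $\sqrt{\lambda_{vu_1}\lambda_{vu_2}}\ge\lambda_{vu_1}\lambda_{vu_2}$, and average over $W_1\times W_2$. The excluded choices contribute $o(1)$. Since $\theta$ was arbitrary, \eqref{beta} follows.

\emph{Step 3: the final partition.} Let $T$ be the set of all vertices that satisfy the inequality in (iii). If $v\notin T$, then $\beta_1(v)+\beta_2(v)\ge1-2\eps-o(1)$, and \eqref{beta} gives $\beta_1(v)\beta_2(v)\le\eps+o(1)$. The larger of the two averages is at least $2/5$. Hence the smaller is at most $5\eps/2+o(1)$, and the larger is at least $1-5\eps$. Put $v$ in $V_1$ if the larger is $\beta_2(v)$, and in $V_2$ otherwise.

By Step 1, all but $o(n)$ vertices $v\in W_1$ have $\beta_2(v)\ge1-\eps$ and therefore belong to $V_1$. The analogous statement holds for $W_2$. Thus $V_s$ and $W_s$ differ in $o(n)$ vertices, which proves (i). For $v\in V_1$, Markov's inequality shows that at most $(10\eps/\eta^2)|W_2|=|W_2|/100$ vertices $u\in W_2$ have $1-\lambda_{vu}>\eta^2/2$. Since $|W_2|/100+o(n)\le n/100$, this and the symmetric argument prove (ii).
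\end{proof}

\subsection{Curvatures Within the Two Classes}

Next, we combine Lemmas~\ref{test} and~\ref{approx}.

\begin{lemma}\label{rank}
The partition in Lemma~\ref{approx} satisfies $r(V_1)\le2$, $r(V_2)\le2$, and $T=\emptyset$.
\end{lemma}
\begin{proof}
Three pairs involve at most six vertices. Hence a set $V$ with at least six vertices has $r(V)\le2$ if all its six-element subsets do. We will also use the following consequence of \eqref{lev}. If an edge $f$ of $G$ has loss at most $\eta^2/2$ in a subspace $\cV'\subseteq\cV$, then $\cV'$ contains a matrix within entrywise distance $\eta$ of $U^f$.

\emph{Step 1: all but boundedly many vertices.} Let $p=64/\eta^2$, and let $S_1,\ldots,S_p$ be disjoint six-element subsets of $V_1$. We claim that one of them is tested by some pair. Choose disjoint pairs $g_1,\ldots,g_p$ in $V_2$ uniformly at random. Call $(a,b)\in[p]^2$ \emph{complete} if all twelve pairs between $S_a$ and $g_b$ belong to $G$. By Lemma~\ref{approx}, this fails with probability at most $12/40$. We can therefore fix the pairs so that at least $p^2/2$ choices of $(a,b)$ are complete.

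Let $\cV'$ consist of the matrices in $\cV$ that vanish on every $g_b$ and on all pairs within each $S_a$. Its codimension in $\cV$ is at most $16p$. Different choices of $(a,b)$ give disjoint sets of twelve pairs. Hence, for some complete $(a,b)$, these pairs have total loss at most $32/p=\eta^2/2$. Then $g_b$ tests $S_a$, as claimed.

By Lemma~\ref{test}, a maximal disjoint family of six-element sets $S\subseteq V_1$ with $r(S)\ge3$ has fewer than $p$ members. Deleting their union leaves a set $V_1'$ with $|V_1\setminus V_1'|<6p$ and $r(V_1')\le2$. We obtain $V_2'\subseteq V_2$ in the same way.

\emph{Step 2: all vertices of the two classes.} Let $S$ be any six-element subset of $V_1$. Now let $\cV'$ consist of the matrices in $\cV$ that vanish on all pairs in $S$ and on all pairs in $V_2'$. Since $\delta_f(A)=-2A_f$ for hollow $A$, its codimension is at most $15+r(V_2')\le17$. Thus at most $34/\eta^2$ pairs have loss greater than $\eta^2/2$. The vertices of $S$ have at least $2n/5-6n/100-6p$ common $G$-neighbors in $V_2'$. Two of these neighbors lie in none of the pairs with large loss, and together they test $S$. Hence $r(S)\le2$. It follows that $r(V_1)\le2$ and, by symmetry, $r(V_2)\le2$.

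\emph{Step 3: the set $T$.} By Step 2, the matrices in $\cV$ that vanish on all pairs within $V_1$ and within $V_2$ form a subspace of codimension at most four. In that subspace these pairs have leverage score zero, so their scores in $\cV$ sum to at most four. With $t=|T|$, Lemma~\ref{approx}(iii) and \eqref{dimV} give
\[
\frac{n^2}4-\frac{\eps n}2\le\frac{(n-t)^2}4+4+t\Big(\frac12-\eps\Big)n=\frac{n^2}4+4-t\Big(\eps n-\frac t4\Big).
\]
Since $t=o(n)$, this is impossible for $t\ge1$ and large $n$.
\end{proof}

\subsection{The Extremal Subspaces}

Up to four independent curvatures remain within the two classes. By Example~\ref{plusone}, hollow matrices alone cannot remove all of them. We now use the diagonal entries.

\begin{theorem}\label{main}
There are constants $\eps_0>0$ and $n_0$ such that the following statements hold for all $n\ge n_0$.
\begin{enumerate}
\item[(i)] Every exact subspace of $\cS^n$ of dimension at least $n^2/4+(1-\eps_0)n$ is contained in $\cB(V_1,V_2)$ for some partition $[n]=V_1\cup V_2$.
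\item[(ii)] The largest dimension of an exact subspace of $\cS^n$ is $\lfloor n^2/4\rfloor+n$. It is attained precisely by the subspaces $\cB(V_1,V_2)$ with a balanced partition.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) follows from (i), Proposition~\ref{bip}, and \eqref{dimB}. To prove (i), put $\eps_0=\eps/2$, and suppose that there are counterexamples $\cW$ for arbitrarily large $n$. Since $\cW+\R E$ is again a counterexample, we may assume \eqref{setting}. For large $n$, Lemmas~\ref{approx} and~\ref{rank} give a partition $[n]=V_1\cup V_2$ such that
\[
\cW'=\cW\cap\cB(V_1,V_2)
\]
has codimension at most four in $\cW$. By assumption, $\cW'\ne\cW$. After interchanging the classes if necessary, we can therefore find $Q\in\cW$ and a pair $ij\subseteq V_1$ with $\delta_{ij}(Q)>0$.

The hollow matrices in $\cW'$ form a space of dimension at most $|V_1||V_2|\le n^2/4$. Hence the diagonals of the matrices $R\in\cW'$ with $R_{ii}=R_{jj}=0$ form a subspace of $\R^n$ of dimension at least $(1-\eps_0)n-6$. Consequently, there is a set $J\subseteq[n]\setminus\{i,j\}$ of at least this size on which the diagonal of such a matrix $R$ can be prescribed arbitrarily.

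The subspace $\cV'=\cW'\cap\cH^n$ has codimension at most four in $\cV$. Obtain $G'$ from $G$ by deleting the edges whose loss in $\cV'$ exceeds $\eta^2/2$. There are at most $8/\eta^2$ of them. By Lemma~\ref{approx}, we can choose $m\in J\cap V_1$ and distinct $k,k'\in J\cap V_2$ that are both adjacent in $G'$ to each of $i,m,j$. Every matrix in $\cV'$ vanishes on all pairs within a class. Thus, by \eqref{lev}, $\cV'$ contains the four matrices $A^f$ required in Lemma~\ref{path}.

Choose $R\in\cW'$ with
\[
R_{ii}=R_{jj}=R_{k'k'}=0,\qquad R_{mm}=R_{kk}=1.
\]
Fix $\tau>0$ so small that $B^0=E+\tau R$ has all entries in $(1/2,2)$. Since $B^0\in\cB(V_1,V_2)$, each entry within a class is the arithmetic mean of the two corresponding diagonal entries. For $uv\in\{im,mj,kk'\}$, these diagonal entries are different, so $(B^0_{uv})^2>B^0_{uu}B^0_{vv}$. On the other hand, $B^0_{ii}=B^0_{jj}=B^0_{ij}=1$.

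For small $t>0$, the matrix $B=B^0+tQ\in\cW$ still has entries in $[1/2,2]$ and still satisfies the three strict inequalities. Moreover,
\[
B_{ii}B_{jj}-B_{ij}^2=t\,\delta_{ij}(Q)+O(t^2)>0.
\]
Hence $B$ satisfies \eqref{forbid}, contradicting Lemma~\ref{path}.
\end{proof}

Some lower bound on $n$ is necessary in Theorem~\ref{main}. For $n=5$, consider the matrices whose curvatures vanish outside the seven edges of $K_{1,1,3}$. Their convexity graphs have no $5$-cycle and no clique on four vertices, so they are exact by~\cite[Proposition~5.1]{GY}. They form a subspace of dimension $12$, whereas $\lfloor25/4\rfloor+5=11$.

\section{Affine Families and Convex Hulls}\label{conseq}

In this section, we record two consequences of Theorem~\ref{main}. The first shows that a fixed term in the objective function does not allow more free coefficients.

\begin{corollary}
For $n\ge n_0$, the largest dimension of an affine subspace contained in $\cQ^n$ is $\lfloor n^2/4\rfloor+n$.
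\end{corollary}
\begin{proof}
Let $Q^0+\cW\subseteq\cQ^n$, where $\cW$ is a linear subspace. For $Q\in\cW$ and $t>0$, we have $Q+Q^0/t\in\cQ^n$. Since $\cQ^n$ is closed, $\cW$ is exact, and Theorem~\ref{main} applies.
\end{proof}

The second is the dual form of our main result.

\begin{corollary}
Let $n\ge n_0$, and let $E,Q^1,\ldots,Q^p\in\cS^n$ be linearly independent. If
\begin{equation}\label{hull}
\operatorname{conv}\big\{(x^TQ^sx)_{s=1}^p:x\in\Delta_n\big\}
=\big\{(\langle Q^s,X\rangle)_{s=1}^p:\langle E,X\rangle=1,\ X\in\DN^n\big\},
\end{equation}
then $p\le\lfloor n^2/4\rfloor+n-1$. When $p$ equals this bound, \eqref{hull} holds if and only if there is a balanced partition $V_1,V_2$ such that, as functions on $\Delta_n$,
\[
\operatorname{span}\{1,x^TQ^1x,\ldots,x^TQ^px\}
=\operatorname{span}\big(\{x_i:i\in[n]\}\cup\{x_ix_j:i\in V_1,\ j\in V_2\}\big).
\]
\end{corollary}
\begin{proof}
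Both sets in \eqref{hull} are compact and convex. The minima of the linear function with coefficient vector $c$ over them are $\nu(\sum_sc_sQ^s)$ and $\ell(\sum_sc_sQ^s)$, respectively. Hence \eqref{hull} holds if and only if the span of $E,Q^1,\ldots,Q^p$ is exact. The assertions follow from Theorem~\ref{main}(ii).
\end{proof}

\section{Concluding Remarks}\label{conc}

We have determined, for all sufficiently large $n$, the largest linear spaces of standard quadratic programs on which the doubly nonnegative relaxation is exact. They have about half the dimension of $\cS^n$. Although a subspace may impose arbitrary linear relations on the entries, the extremal ones are determined by the convexity graph alone.

Several questions remain. We have not estimated $n_0$, and our proof would give a very large value. It would be interesting to find the maximum dimension for small $n$, as well as the best constant $\eps_0$ in Theorem~\ref{main}. We also do not know whether Theorem~\ref{turan} is sharp between consecutive ratios $2(1-1/k)$, or whether the optimal density is a step function of $\rho$.

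Finally, by \eqref{dual}, a subspace $\cW$ containing $E$ is exact if and only if $\cW\cap\COP^n=\cW\cap\SPN^n$. One may ask for the largest subspace with the latter property that contains some strictly copositive matrix. Our arguments rely on that matrix being $E$, up to a positive diagonal scaling, and they do not settle this more general problem.

\end{document}
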